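# Towards Consistent AUC$_\mu$ Optimization: A Necessary and Sufficient Condition on Surrogate Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

AUC$_\mu$ is a multiclass ranking metric that is optimized through a pairwise surrogate loss $\ell$. Gao et al. (2023) state that every convex loss with $\ell'(0)<0$ is consistent with it. We show that this statement is false and replace it with a necessary and sufficient condition. The condition holds for every fixed number of classes $K\ge3$ and requires neither convexity nor differentiability. It covers all non-increasing losses and all continuous losses with limits at infinity. Such a loss is consistent if and only if it is calibrated and one fixed multiple of the log-odds, possibly infinitesimal or infinite, is an optimal margin. For convex losses this means $\ell'(0)<0$ and $\ell'(-t)=e^{t/c}\ell'(t)$ for some $c>0$. Thus the exponential, logistic, sigmoid and ramp losses are consistent, while the square, squared hinge and generalized hinge losses are not. Every consistent loss in our class has a regret bound independent of $K$ and of the class priors. Finally, a convex loss that fails on some distribution fails on every Gaussian model with a shared covariance and distinct, non-collinear means.

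## Introduction

The Area Under the ROC Curve (AUC) does not depend on class priors, which makes it a standard criterion for imbalanced data. Its multiclass extensions include MAUC (Hand and Till 2001) and AUC$_\mu$ (Kleiman and Page 2019). The latter compares classes $i$ and $j$ through the score difference $f^i-f^j$, which also determines the classifier's choice between them. For this reason, Gao et al. (2023) proposed to train classifiers by minimizing a surrogate risk of AUC$_\mu$.

Such training is justified when the surrogate is *consistent*, meaning that minimizing it also optimizes AUC$_\mu$. Theorem 2 of Gao et al. asserts consistency for every convex loss that is differentiable at $0$ with $\ell'(0)<0$. The hinge loss meets these conditions but is inconsistent already for two classes (Gao and Zhou 2015; Uematsu and Lee 2017). One might hope to repair the statement by asking that $\ell$ also be differentiable everywhere and non-increasing. That is the known sufficient condition for binary AUC (Gao and Zhou 2015) and for MAUC (Yang et al. 2021).

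We show that this repair fails too. With three classes, the score differences obey

$$(f^1-f^2)+(f^2-f^3)=f^1-f^3 .$$

To rank optimally, each difference must increase with its own log-likelihood ratio. These ratios satisfy the same additive relation, and on a rich enough distribution only linear dependence is compatible with it. This places a strong restriction on the loss, and we determine the restriction exactly.

There are three contributions:

- We characterize consistency for every $K\ge3$, over a class that includes non-convex and discontinuous losses, and give a regret bound for each consistent loss (Theorem 1).
- We make the condition explicit for smooth losses and for convex losses (Theorems 2 and 3). Of the three losses listed as consistent by Gao et al., only the exponential loss is consistent.
- We prove that a single Gaussian model detects every inconsistent convex loss (Theorem 4).

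Related work and all proofs are in the Appendices.

## Learning with Surrogates of AUC$_\mu$

This section defines the risks and gives a small example of inconsistency.

### Preliminary

**Notations.** The feature space $\mathcal X\subset\mathbb R^d$ is an infinite Borel set. There are $K$ classes, with positive priors and class-conditional laws $P_1,\dots,P_K$. A scoring function is any measurable $f:\mathcal X\to\mathbb R^K$. Its margin is

$$\Delta_{ij}(x,x')=\big(f^i(x)-f^j(x)\big)-\big(f^i(x')-f^j(x')\big).$$

**Risks.** The surrogate risk is

$$R_\ell(f)=\frac1{K(K-1)}\sum_{i\ne j}\ \mathop{\mathbb E}_{x\sim P_i,\ x'\sim P_j}\ell\big(\Delta_{ij}(x,x')\big).$$

This is the expectation of the empirical objective in Proposition 3 of Gao et al. The terms $(i,j)$ and $(j,i)$ are equal. The choice $\ell_{01}(t)=\mathbb I(t<0)+\frac12\mathbb I(t=0)$ gives $R=1-\mathrm{AUC}_\mu$. We write $R_\ell^*$ and $R^*$ for the infima over all scoring functions.

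**Definition 1 (Consistency).** *A loss $\ell$ is consistent on a distribution if $R_\ell(f_n)\to R_\ell^*$ implies $R(f_n)\to R^*$. It is consistent if this holds on every distribution.*

A loss that is unbounded below is never consistent. Take $P_1$ uniform on $\{x_1,x_2\}$ and put all other classes at $x_3$. Changing only $f^1(x_1)$ sends $R_\ell$ to $-\infty$, while $x_2$ and $x_3$ can remain tied. Additive constants do not matter, so we assume $\ell\ge0$ throughout.

### Coupling of Class Pairs

**Example 1 (Failure of the square loss).** Let $K=3$ and $\ell(t)=(1-t)^2$. On three points $x_1,x_2,x_3$, take

$$P_1=(0.2,\,0.4,\,0.4),\qquad P_2=(0.3,\,0.7,\,0),\qquad P_3=(0.3,\,0,\,0.7).$$

We may normalize $f^1=0$ and $f(x_1)=0$. The risk is a non-negative convex quadratic, and it is invariant under exchanging classes $2,3$ together with points $x_2,x_3$. So it has a minimizer of the form $f^2=(0,B,B+\xi-1)$, $f^3=(0,B+\xi-1,B)$. For such $f$,

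$$150R_\ell=\text{const}+12(1+B)^2+14(1-B)^2+12(B+\xi)^2+49\xi^2+\tfrac{49}2(2\xi-1)^2 .$$

The stationarity equations are $38B+12\xi=2$ and $12B+159\xi=49$. They give $B=-45/983$ and $\xi=919/2949$.

Hence $f^2-f^1$ ranks $x_2$ below $x_1$. However, the likelihood ratio $P_2/P_1$ is $1.75$ at $x_2$ and $1.5$ at $x_1$. This global minimizer of $R_\ell$ has $R(f)-R^*=1/75$.

## Consistency Analysis

We first state the general condition and then solve it for smooth and for convex losses.

### Characterization of Consistent Losses

**Definition 2 (Regular loss).** *A loss $\ell:\mathbb R\to[0,\infty)$ is regular if it is non-increasing, or if it is continuous and has limits $\ell(\pm\infty)\in[0,\infty]$.*

All non-negative convex losses are regular. For $a,b\ge0$, put

$$C_{a,b}(t)=a\,\ell(t)+b\,\ell(-t),\qquad H(a,b)=\inf_{t\in\mathbb R}C_{a,b}(t).$$

**Definition 3 (Calibration; Bartlett, Jordan, and McAuliffe 2006).** *A loss is calibrated if $\inf_{t\le0}C_{a,b}(t)>H(a,b)$ whenever $a>b\ge0$. For $w\in[0,1]$ and $(a,b)=(\frac{1+w}2,\frac{1-w}2)$, let*

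$$\tilde\psi(w)=\inf_{t\le0}C_{a,b}(t)-H(a,b),$$

*and let $\psi$ be the greatest convex minorant of $\tilde\psi$.*

Calibration concerns only the sign of the optimal margin. The next property concerns its size.

**Definition 4 (Temperature).** *For a regular loss and $\theta>0$, let*

$$\Lambda_c(\theta)=\begin{cases}e^\theta\ell(0+)+\ell(0-),&c=0,\\ e^\theta\ell(c\theta)+\ell(-c\theta),&0<c<\infty,\\ e^\theta\ell(+\infty)+\ell(-\infty),&c=\infty.\end{cases}$$

*The loss has temperature $c\in[0,\infty]$ if $\Lambda_c(\theta)=H(e^\theta,1)$ for all but countably many $\theta>0$.*

In words, the margin $c\theta$ is optimal when the log-odds equal $\theta$. The countable exception only serves to allow jumps of $\ell$.

**Theorem 1 (Necessary and Sufficient Condition).** *Fix $K\ge3$ and a regular loss $\ell$. The following are equivalent:*

*(a) $\ell$ is consistent.*

*(b) $\ell$ is consistent on every finitely supported distribution.*

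*(c) $\ell$ is calibrated and has a temperature.*

*When they hold, $\psi>0$ on $(0,1]$, and for every distribution and every $f$,*

$$\psi\big(R(f)-R^*\big)\le R_\ell(f)-R_\ell^*. \tag{1}$$

**Remark 1.** The main step is (b)⇒(c), and it fails for $K=2$. For instance, the squared hinge loss has no temperature but is consistent for binary AUC (Gao and Zhou 2015). Our proof surrounds one heavy instance with many light ones. Consistency forces the scores of the light instances to respect all likelihood ratios at once, and this leads to Cauchy's functional equation.

### Explicit Forms

**Theorem 2 (Smooth Losses).** *Let $K\ge3$. A regular, continuously differentiable loss is consistent if and only if it has one of the following two types.*

*(I) $\ell$ is non-increasing, $\ell(t)<\ell(0)$ for $t>0$, and for some $c\in(0,\infty)$,*

$$\ell'(-t)=e^{t/c}\,\ell'(t)\qquad\text{for all }t. \tag{2}$$

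*(II) $\ell$ is bounded, $\gamma:=\inf_{t\le0}\ell(t)-\ell(+\infty)>0$, and for all $t$,*

$$\ell(t)\ge\ell(+\infty),\qquad \ell(t)+\ell(-t)\ge\ell(+\infty)+\ell(-\infty). \tag{3}$$

*Every regular loss of type (II), smooth or not, satisfies $R(f)-R^*\le (R_\ell(f)-R_\ell^*)/\gamma$.*

For convex losses, differentiability follows from consistency.

**Theorem 3 (Convex Losses).** *Let $K\ge3$. A convex loss $\ell\ge0$ is consistent if and only if it is differentiable, $\ell'(0)<0$, and (2) holds for some $c\in(0,\infty)$. In that case,*

$$R(f)-R^*\le\sqrt{\frac{6\,\big(R_\ell(f)-R_\ell^*\big)}{5\,c\,|\ell'(0)|}}\ .$$

**Corollary 1.** *For every $K\ge3$, the following losses are consistent:*

- *the exponential loss $e^{-\lambda t}$ with $\lambda>0$, and the logistic loss $\log(1+e^{-t})$;*
- *the convex losses $\int_t^\infty e^{-s/2}\cosh^\beta(s/2)\,ds$ with $-1\le\beta<1$;*
- *the sigmoid loss $1/(1+e^t)$ and the ramp loss $\min\{1,(1-t)_+\}$.*

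*The following losses are inconsistent:*

- *the square loss $(1-t/\lambda)^2$ with $\lambda>0$;*
- *the losses $(1-t)_+^q$ with $q\ge1$, and the generalized hinge loss of Gao and Zhou (2015);*
- *the loss $e^{-t}+e^{-2t}$.*

**Remark 2.** The last loss is analytic, strictly convex and strictly decreasing, and it is a sum of two consistent losses. So adding smoothness or strict monotonicity to the condition of Gao et al. cannot make it sufficient.

## Gaussian Analysis

Theorem 1 detects inconsistency with specially constructed distributions. We now show that for convex losses the same failures occur in the model of linear discriminant analysis.

**Theorem 4 (One Gaussian Model Suffices).** *Let $\mathcal X=\mathbb R^d$ and $P_i=\mathcal N(m_i,\Sigma)$, where $\Sigma\succ0$ and the means $m_1,\dots,m_K$ are distinct and not all on one line. A convex loss $\ell\ge0$ is consistent on this distribution if and only if it is consistent on all distributions. If $\ell$ is non-constant and violates the condition of Theorem 3, then $R_\ell$ has a minimizer, and every minimizer satisfies $R(f)>R^*$.*

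**Remark 3.** The proof also identifies the Bayes optimal scoring functions in this model. Almost everywhere, they have the form $f^i(x)=c\log \mathbb P(y=i\mid x)+\tau^i+g(x)$ with $c>0$. Thus AUC$_\mu$ determines the scores up to a temperature, class thresholds, and a common shift that does not affect decisions.

## Conclusion

With at least three classes, a regular loss is consistent with AUC$_\mu$ exactly when it is calibrated and a scaled log-odds is an optimal margin. Among convex losses this leaves the solutions of one functional equation, and all other convex losses fail even on Gaussian data. As in the definition of Gao et al., the results concern unrestricted scoring functions. They do not cover losses that oscillate without a limit at infinity, or losses that are both discontinuous and not non-increasing.

## References

Aczél, J. 1966. *Lectures on Functional Equations and Their Applications*. Academic Press.

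Bartlett, P. L.; Jordan, M. I.; and McAuliffe, J. D. 2006. Convexity, Classification, and Risk Bounds. *JASA*, 101: 138–156.

Borwein, P.; and Moser, W. O. J. 1990. A Survey of Sylvester's Problem and Its Generalizations. *Aequationes Mathematicae*, 40: 111–135.

Charoenphakdee, N.; Lee, J.; and Sugiyama, M. 2019. On Symmetric Losses for Learning from Corrupted Labels. In *ICML*.

Clémençon, S.; Lugosi, G.; and Vayatis, N. 2008. Ranking and Empirical Minimization of U-statistics. *Annals of Statistics*, 36: 844–874.

Gao, P.; Xu, Q.; Wen, P.; Shao, H.; He, Y.; and Huang, Q. 2023. Towards Decision-Friendly AUC: Learning Multi-Classifier with AUC$_\mu$. In *AAAI*.

Gao, W.; and Zhou, Z.-H. 2015. On the Consistency of AUC Pairwise Optimization. In *IJCAI*. arXiv:1208.0645.

Hand, D. J.; and Till, R. J. 2001. A Simple Generalisation of the Area Under the ROC Curve for Multiple Class Classification Problems. *Machine Learning*, 45: 171–186.

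Kleiman, R.; and Page, D. 2019. AUC$_\mu$: A Performance Metric for Multi-Class Machine Learning Models. In *ICML*.

Komlós, J. 1967. A Generalization of a Problem of Steinhaus. *Acta Math. Acad. Sci. Hungar.*, 18: 217–229.

Menon, A. K.; and Williamson, R. C. 2016. Bipartite Ranking: A Risk-Theoretic Perspective. *JMLR*, 17(195): 1–102.

Uematsu, K.; and Lee, Y. 2017. On Theoretically Optimal Ranking Functions in Bipartite Ranking. *JASA*, 112: 1311–1322.

Yang, Z.; Xu, Q.; Bao, S.; Cao, X.; and Huang, Q. 2021. Learning with Multiclass AUC: Theory and Algorithms. *IEEE TPAMI*. arXiv:2107.13171.

Zhang, T. 2004. Statistical Analysis of Some Multi-Category Large Margin Classification Methods. *JMLR*, 5: 1225–1251.

## Appendices

### A. Related Work

**Binary AUC.** Gao and Zhou (2015) proved that calibration is necessary but not sufficient. They also showed that the exponential and logistic losses attain the pair-by-pair lower bound on the risk, while the square and hinge-type losses do not. Identity (2) appears in Uematsu and Lee (2017) as a condition under which the binary minimizer is a scaled log-likelihood ratio. Menon and Williamson (2016) identified scaled logits as the links for which the optimal pair-scorer of a proper composite loss is a difference of scores, and derived regret bounds in that case. Charoenphakdee, Lee, and Sugiyama (2019) studied symmetric losses such as the sigmoid.

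Our sufficiency proof extends these ideas. It uses the $\psi$-transform of Bartlett, Jordan, and McAuliffe (2006), which Clémençon, Lugosi, and Vayatis (2008) applied to pairs. For two classes, linearity in the log-odds is a convenient special case. Its necessity for $K\ge3$, and Theorem 4, are to our knowledge new.

**Multiclass AUC.** The MAUC risk studied by Yang et al. (2021) separates over the components of $f$, so the coupling studied here does not arise. The sign condition for Bayes optimality under AUC$_\mu$, recovered in (4) below, is Theorem 1 of Gao et al. (2023). The auxiliary objective $W_u$ in Appendix C is the conditional risk of the pairwise comparison method (Zhang 2004). The functional equations we meet are those of Cauchy and Pexider (Aczél 1966).

### B. Proof of Theorem 1: Sufficiency

A regular loss is Borel and locally bounded. It has one-sided limits everywhere, including at $\pm\infty$, and at most countably many discontinuities.

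Let $\bar P=\sum_iP_i$ and $p_i=dP_i/d\bar P\in[0,1]$. Let $\nu$ be the product of the uniform law on ordered pairs $i\ne j$ with $\frac12\bar P\otimes\bar P$. As functions of $(i,j,x,x')$, put

$$a=p_i(x)p_j(x'),\qquad b=p_j(x)p_i(x'),\qquad \Delta=\Delta_{ij}(x,x').$$

Symmetrizing in $x,x'$ gives $R_\ell(f)=\int C_{a,b}(\Delta)\,d\nu$ and $\int(a+b)\,d\nu=1$.

**Lemma 1 (The pairwise bound is attained).** *If a regular loss has a temperature, then*

$$R_\ell^*=\int_{x\ne x'}H(a,b)\,d\nu+\int_{x=x'}(a+b)\,\ell(0)\,d\nu .$$

*Proof.* The inequality $\ge$ holds because $\Delta=0$ when $x=x'$.

For the converse, let $s_n=1/n$, $c$ or $n$ according as $c=0$, $0<c<\infty$ or $c=\infty$. Let $E$ be the countable set consisting of $0$, the exceptional values in Definition 4, and their negatives. By homogeneity and the identity $C_{a,b}(t)=C_{b,a}(-t)$, any positive numbers $A,B$ with $\log(A/B)\notin E$ satisfy

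$$C_{A,B}\big(s_n\log(A/B)\big)\to H(A,B).$$

Fix a Borel injection $\varphi:\mathcal X\to[0,1]$. For $0<r<\delta<1$, put $\tilde p_i=(p_i+\delta)\exp(r\,i\,\varphi)$, and define $\tilde a,\tilde b$ from $\tilde p$ as above. Then $\tilde a\ge a$, $\tilde b\ge b$, and $\tilde\theta=\log(\tilde a/\tilde b)$ is bounded.

As a function of $r$, $\tilde\theta$ is affine with slope $(i-j)(\varphi(x)-\varphi(x'))$. So when $x\ne x'$, it lies in $E$ for only countably many $r$. By Fubini's theorem we can fix $r$ such that $\tilde\theta\notin E$ almost everywhere on $\{x\ne x'\}$.

The scoring function $f_n^i=s_n\log\tilde p_i$ has margin $s_n\tilde\theta$. Since $\ell\ge0$,

$$\int_{x\ne x'}C_{a,b}(s_n\tilde\theta)\,d\nu\le\int_{x\ne x'}C_{\tilde a,\tilde b}(s_n\tilde\theta)\,d\nu\longrightarrow\int_{x\ne x'}H(\tilde a,\tilde b)\,d\nu .$$

The limit follows from bounded convergence. If $c<\infty$, the arguments of $\ell$ are bounded. If $c=\infty$, then $\Lambda_\infty$ is finite, so $\ell$ is bounded.

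Finally let $\delta\to0$, so that $(\tilde a,\tilde b)\to(a,b)$. The function $H$ is upper semicontinuous, being an infimum of linear functions. Also $H(\tilde a,\tilde b)\le(\tilde a+\tilde b)\ell(0)$ is uniformly bounded. The reverse Fatou lemma completes the proof. ∎

The loss $\ell_{01}$ is regular, has temperature $1$, and has $H(a,b)=\min(a,b)$. Lemma 1 therefore gives

$$R(f)-R^*=\int|a-b|\ \ell_{01}\big((a-b)\Delta\big)\,d\nu. \tag{4}$$

In particular, $f$ is Bayes optimal if and only if $(a-b)\Delta>0$ almost everywhere on $\{a\ne b\}$.

**Proof of (c)⇒(a) and (1).** Both infima in the definition of $\tilde\psi$ are finite, concave and upper semicontinuous on $[0,1]$, hence continuous. By symmetry $\tilde\psi(0)=0$, and by calibration $\tilde\psi>0$ on $(0,1]$. For each $w_0\in(0,1)$, the function $(w-w_0)_+\min_{[w_0,1]}\tilde\psi$ is a convex minorant of $\tilde\psi$. Thus $\psi(0)=0$, $\psi$ is non-decreasing, and $\psi>0$ on $(0,1]$.

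Let $U=|a-b|/(a+b)$ where $a\ne b$ and $(a-b)\Delta\le0$, and let $U=0$ elsewhere. Note that $U=0$ when $x=x'$. By (4) and Lemma 1,

$$R(f)-R^*\le\int U\,(a+b)\,d\nu,\qquad R_\ell(f)-R_\ell^*\ge\int\tilde\psi(U)\,(a+b)\,d\nu .$$

Jensen's inequality for the probability measure $(a+b)\,d\nu$ gives (1), and (a) follows. ∎

### C. Proof of Theorem 1: Necessity

The implication (a)⇒(b) is immediate. Assume (b) throughout this appendix. For $u,v\in\mathbb R^K$, put

$$W_u(v)=\sum_{i\ne j}e^{u_i}\ell(v_i-v_j),\qquad W_u^*=\inf_vW_u(v).$$

We say that $v$ is *sorted like* $u$ if $u_i>u_j$ implies $v_i>v_j$.

**Lemma 2 (Light instances).** *For every finite $Z\subset\mathbb R^K$ and $\delta>0$, there are vectors $v(u)$, $u\in Z$, such that $v(u)$ is sorted like $u$, $W_u(v(u))\le W_u^*+\delta$, and for all $u,u'\in Z$,*

$$u_i-u_j>u'_i-u'_j\ \Longrightarrow\ v_i(u)-v_j(u)>v_i(u')-v_j(u').$$

*Proof.* Choose distinct points $x_\circ$ and $x_u$, $u\in Z$. Let $S_i=\sum_{u\in Z}e^{u_i}$ and $S=\max_iS_i$. For $0<\varepsilon<1/S$, set

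$$P_i(x_u)=\varepsilon e^{u_i},\qquad P_i(x_\circ)=1-\varepsilon S_i .$$

Writing $v(u)=f(x_u)-f(x_\circ)$, we have

$$K(K-1)R_\ell(f)=A_\varepsilon+2\varepsilon\sum_{u\in Z}\sum_{i\ne j}(1-\varepsilon S_j)\,e^{u_i}\ell\big(v_i(u)-v_j(u)\big)+\varepsilon^2Q(v).$$

Here $A_\varepsilon$ does not depend on $v$. The term $Q(v)\ge0$ collects the pairs of light instances and does not depend on $\varepsilon$.

On this distribution $R$ takes finitely many values. By (b), every minimizing sequence of $R_\ell$ is eventually Bayes optimal. So some Bayes optimal $v^\varepsilon$ brings the displayed expression within $\varepsilon^2$ of its infimum.

Fix $\hat v$ with $\sum_uW_u(\hat v(u))\le\sum_uW_u^*+\delta/2$. Comparing $v^\varepsilon$ with $\hat v$ gives

$$(1-\varepsilon S)\sum_uW_u(v^\varepsilon(u))\le\sum_uW_u^*+\frac\delta2+\frac\varepsilon2\big(Q(\hat v)+1\big).$$

For small $\varepsilon$, the non-negative excesses $W_u(v^\varepsilon(u))-W_u^*$ therefore sum to at most $\delta$.

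The order properties follow from (4). For the pair $(x_u,x_{u'})$ we have $\log(a/b)=(u_i-u_j)-(u_i'-u_j')$. For the pair $(x_u,x_\circ)$ we have $\log(a/b)\to u_i-u_j$ as $\varepsilon\to0$. ∎

**Lemma 3 (Rigidity).** *There is $c\in[0,\infty]$ with the following property. For every $u\in\mathbb R^K$ there are vectors $v^n$, sorted like $u$, such that $W_u(v^n)\to W_u^*$ and*

$$v_i^n-v_j^n\to c\,(u_i-u_j)\qquad\text{whenever }u_i>u_j .$$

*Proof.* Let $\Omega=[-\infty,\infty]^{K\times K}$, which is compact and metrizable. Let $M_\delta(u)\subset\Omega$ be the closure of the set of matrices $(v_i-v_j)_{i,j}$ with $v$ sorted like $u$ and $W_u(v)\le W_u^*+\delta$.

For finite $Z$ and $\delta>0$, consider the maps $T:\mathbb R^K\to\Omega$ such that, for all $u,u'\in Z$, we have $T(u)\in M_\delta(u)$ and

$$u_i-u_j>u_i'-u_j'\ \Longrightarrow\ T_{ij}(u)\ge T_{ij}(u'). \tag{5}$$

These maps form a closed set in the product topology. By Lemma 2, these sets have the finite intersection property. Tychonoff's theorem gives one map $T$ lying in all of them. Thus (5) holds for all $u,u'$, and each $T(u)$ is the limit of the difference matrices of a minimizing sequence of $W_u$ sorted like $u$.

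If $u_i>u_j>u_k$, the corresponding differences along this sequence are positive. Hence $T_{ik}(u)=T_{ij}(u)+T_{jk}(u)$ in $[0,\infty]$.

For $s>0$, define

$$g_{ij}(s)=\sup\{T_{ij}(u):0<u_i-u_j<s\}\in[0,\infty].$$

This function is non-decreasing and left-continuous. By (5), $T_{ij}(u^n)\to g_{ij}(s)$ whenever $u_i^n-u_j^n$ increases strictly to $s$. For distinct $i,j,k$, let $u_i^n-u_j^n$ and $u_j^n-u_k^n$ increase strictly to $s$ and $t$. We obtain

$$g_{ik}(s+t)=g_{ij}(s)+g_{jk}(t)\qquad(s,t>0).$$

By non-negativity and left-continuity, $g_{ij}\le g_{ik}$ and $g_{jk}\le g_{ik}$. Exchanging indices turns both inequalities into equalities. So $g_{ij}$ is unchanged when either index is replaced by a third one. Since $K\ge3$, all $g_{ij}$ equal a single function $g$.

This $g$ is additive and monotone, so $g(s)=cs$ with $c=g(1)\in[0,\infty]$. If $u_i-u_j=s>0$, then $g(s)\le T_{ij}(u)\le g(s')$ for every $s'>s$. Hence $T_{ij}(u)=cs$. ∎

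**Lemma 4 (Existence of a temperature).** *The number $c$ in Lemma 3 is a temperature of $\ell$. Moreover, $\alpha:=\ell(+\infty)$ equals $\inf\ell$.*

*Proof.* **Case $c>0$.** Fix $\theta>0$. If $c<\infty$, require that $\ell$ be continuous at $\pm c\theta$, which excludes only countably many $\theta$.

Apply Lemma 3 to $u=(\theta,0,-N,\dots,-N)$ with $N>0$. For $k\ge3$, the differences $v_1^n-v_k^n$ and $v_2^n-v_k^n$ eventually exceed $c'N$, where $c'=\min(c,1)/2$. Keeping only the terms of $W_u$ with $i\in\{1,2\}$ gives

$$W_u^*\ge\Lambda_c(\theta)+(K-2)(e^\theta+1)\inf_{s\ge c'N}\ell(s).$$

On the other hand, fix $t$ and $M$, and evaluate $W_u$ at $(t,0,-M,\dots,-M)$:

$$W_u^*\le C_{e^\theta,1}(t)+(K-2)\big(e^\theta\ell(t+M)+\ell(M)\big)+O(e^{-N}).$$

Letting $N\to\infty$ yields

$$\Lambda_c(\theta)+(K-2)(e^\theta+1)\,\alpha\le C_{e^\theta,1}(t)+(K-2)\big(e^\theta\ell(t+M)+\ell(M)\big).$$

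In particular $\alpha<\infty$. Letting $M\to\infty$ gives $\Lambda_c(\theta)\le C_{e^\theta,1}(t)$ for all $t$. Since $\Lambda_c(\theta)$ is a value or a limit of values of $C_{e^\theta,1}$, it equals $H(e^\theta,1)$.

Dividing the same inequality by $e^\theta$ gives $\ell(c\theta)\le\ell(t)+e^{-\theta}\ell(-t)$. Letting $\theta\to\infty$ shows $\alpha\le\ell(t)$.

**Case $c=0$.** Apply Lemma 3 to vectors with $u_1>\dots>u_K$. For $i<j$, the differences $v_i^n-v_j^n$ tend to $0$ from above. Hence, with $q_i=e^{u_i}$, every $v$ satisfies

$$\sum_{i\ne j}q_i\,\ell(v_i-v_j)\ge\sum_{i<j}\big(q_i\,\ell(0+)+q_j\,\ell(0-)\big).$$

By continuity in $q$, this holds for all $q_1\ge\dots\ge q_K\ge0$.

Taking $q=(1,0,\dots,0)$ and $v=(t,0,\dots,0)$ gives $\ell(t)\ge\ell(0+)$ for all $t$. If $\ell$ were continuous, $f=0$ would minimize $R_\ell$ on every distribution. This contradicts (b) when the $P_i$ are distinct point masses. So $\ell$ is non-increasing, and $\alpha=\inf\ell$.

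It follows that $\ell(t)+\ell(-t)\ge\ell(0+)+\ell(0-)$ for $t\ne0$. The choice $q=(1,\dots,1)$, $v=0$ gives the same inequality for $t=0$. Therefore

$$C_{e^\theta,1}(t)=(e^\theta-1)\ell(t)+\big(\ell(t)+\ell(-t)\big)\ge\Lambda_0(\theta)$$

for all $t$ and all $\theta>0$, with equality in the limit $t\downarrow0$. ∎

**Proof of (b)⇒(c).** It remains to prove calibration. We embed the two-point test of Gao and Zhou (2015) in a $K$-class problem.

Suppose that $a>b\ge0$, $t_n\le0$ and $C_{a,b}(t_n)\to H(a,b)$. By homogeneity, assume $(a,b)=(p^2,(1-p)^2)$ with $p\in(\frac12,1]$. On distinct points $x_1,\dots,x_K$, let

$$P_1=p\delta_{x_1}+(1-p)\delta_{x_2},\qquad P_2=(1-p)\delta_{x_1}+p\delta_{x_2},\qquad P_k=\delta_{x_k}\quad(k\ge3).$$

With $e_k$ the standard basis vectors, put $f_n(x_1)=t_ne_1$, $f_n(x_2)=0$, and $f_n(x_k)=(|t_n|+n)e_k$ for $k\ge3$.

The risk term of classes $1,2$ is $C_{a,b}(t_n)+2p(1-p)\ell(0)$, which tends to its infimum. In every other term all margins are at least $n$, so the term tends to $\alpha=\inf\ell$. Thus $R_\ell(f_n)\to R_\ell^*$.

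However, $\Delta_{12}(x_1,x_2)=t_n\le0$. By (4), $R(f_n)-R^*$ stays bounded away from zero, which contradicts (b). ∎

### D. Proofs of Theorems 2 and 3 and Corollary 1

We use two facts about a continuous loss. First, if it is calibrated, it cannot have temperature $0$, because $\Lambda_0(\theta)=C_{e^\theta,1}(0)$. Second, by continuity and symmetry, it has temperature $c\in(0,\infty)$ if and only if

$$t=c\theta\ \text{ minimizes }C_{e^\theta,1}\text{ for every }\theta\in\mathbb R. \tag{6}$$

By stationarity, (6) implies the identity in (2) at every $t$ such that $\ell$ is differentiable at $\pm t$.

**Proof of Theorem 2.** We apply Theorem 1 to the two possible kinds of temperature.

*Finite temperature.* Under (2),

$$C'_{e^\theta,1}(t)=(e^\theta-e^{t/c})\,\ell'(t).$$

If $\ell'(c\theta)>0$, then $c\theta$ is a strict local maximum. So (6) implies (2) and $\ell'\le0$. Conversely, these two properties make $C_{e^\theta,1}$ non-increasing before $c\theta$ and non-decreasing after it, which gives (6).

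In that case, for $a>b>0$ and $\theta=\log(a/b)$,

$$\inf_{t\le0}C_{a,b}(t)-H(a,b)=\int_0^{c\theta}(a-be^{t/c})\,|\ell'(t)|\,dt. \tag{7}$$

This is positive exactly when $\ell(c\theta)<\ell(0)$. For $b=0$, calibration requires only $\ell(0)>\inf\ell$. So calibration with a finite positive temperature is equivalent to (I).

*Infinite temperature.* This part uses only regularity. For bounded $\ell$, write $\alpha=\ell(+\infty)$ and $\beta=\ell(-\infty)$. Then

$$C_{a,b}(t)-a\alpha-b\beta=(a-b)\big(\ell(t)-\alpha\big)+b\big(\ell(t)+\ell(-t)-\alpha-\beta\big).$$

Hence temperature $\infty$ is equivalent to boundedness together with (3). For the necessity of (3), let $\theta\to\infty$ and $\theta\to0$.

Under (3), the identity gives $\tilde\psi(w)\ge\gamma w$ and $\tilde\psi(1)=\gamma$. So calibration is equivalent to $\gamma>0$, and (1) gives the linear bound. ∎

**Lemma 5 (Convex solutions).** *Let $\ell$ be convex and non-constant, and suppose the identity in (2) holds almost everywhere. Then $\ell$ is continuously differentiable, (2) holds everywhere, and $\ell'<0$ everywhere. Moreover, $|\ell'(t)|\ge e^{-t/c}|\ell'(0)|$ for $t\ge0$.*

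*Proof.* Let $J=\ell'_+-\ell'_-\ge0$ be the jump of the derivative. Taking one-sided limits in the identity gives $\ell'_\mp(-t)=e^{t/c}\ell'_\pm(t)$. Hence $J(-t)=-e^{t/c}J(t)$, so $J=0$. This proves the first two claims.

For $t>0$, convexity gives $e^{t/c}\ell'(t)=\ell'(-t)\le\ell'(t)$. So $\ell'(t)\le0$. If $\ell'(0)=0$, then $\ell'$ vanishes on $[0,\infty)$, and by (2) it vanishes everywhere. This is excluded, so $\ell'(0)<0$.

Finally, for $t\ge0$ we have $\ell'(-t)\le\ell'(0)$, and hence $\ell'(t)\le e^{-t/c}\ell'(0)<0$. ∎

**Proof of Theorem 3.** A consistent convex loss is calibrated, so it is non-constant and therefore unbounded. Its temperature is thus finite and positive. Now (6) gives (2) almost everywhere, and Lemma 5 gives the stated conditions. Conversely, those conditions imply type (I) by Lemma 5.

For the bound, take $(a,b)=(\frac{1+w}2,\frac{1-w}2)$ with $0<w<1$. By (7) and Lemma 5,

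$$\tilde\psi(w)\ge|\ell'(0)|\int_0^{c\theta}(ae^{-t/c}-b)\,dt=c\,|\ell'(0)|\,\big(w-(1-w)\operatorname{artanh}w\big).$$

Since $\operatorname{artanh}w\le w+\frac{w^3}{3(1-w^2)}$, the last bracket is at least $w^2-\frac{w^3}{3(1+w)}\ge\frac56w^2$. By continuity, $\frac56c|\ell'(0)|w^2$ is a convex minorant of $\tilde\psi$ on $[0,1]$. Apply (1). ∎

**Proof of Corollary 1.** The exponential loss satisfies (2) with $c=1/(2\lambda)$. The logistic loss and the $\beta$-family satisfy it with $c=1$. The sigmoid and ramp losses have type (II), with $\gamma=\frac12$ and $\gamma=1$.

The square and hinge-type losses vanish at some $t_0$, so $H(e^\theta,1)\le\ell(-t_0)$ for all $\theta$. They also have $\ell(0+)>0$ and $\ell(-\infty)=\infty$. Hence $\Lambda_c(\theta)\to\infty$ as $\theta\to\infty$ for every $c\in[0,\infty]$, and they have no temperature.

For $e^{-t}+e^{-2t}$, the ratio $\ell'(-t)/\ell'(t)=e^{3t}(1+2e^t)/(2+e^t)$ is not of the form $e^{t/c}$. ∎

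### E. Proof of Theorem 4

We use two classical results.

- **Komlós (1967).** A sequence bounded in $L^1$ of a finite measure has a subsequence whose Cesàro means converge almost everywhere to an integrable function.
- **Sylvester–Gallai** (see Borwein and Moser 1990). If a finite subset of $\mathbb R^d$ is not contained in a line, then some line contains exactly two of its points.

Now let $p_i$ denote the Gaussian density of $P_i$. Put $\theta_{ij}=\log(p_i/p_j)$ and $h_{ij}=f^i-f^j$. The function $\theta_{ij}$ is affine, with gradient $\Sigma^{-1}(m_i-m_j)\ne0$. By (4), $f$ is Bayes optimal if and only if, for all $i\ne j$,

$$\big(h_{ij}(x)-h_{ij}(x')\big)\big(\theta_{ij}(x)-\theta_{ij}(x')\big)>0\quad\text{for almost every }(x,x'). \tag{8}$$

A constant loss is inconsistent here, because $f=0$ violates (8). Assume from now on that $\ell$ is non-constant. We show that $R_\ell$ has a minimizer, and that if some minimizer is Bayes optimal, then (2) holds almost everywhere. Lemma 5 and Theorem 3 then give all the claims.

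**Step 1: a minimizer exists.** The loss is non-negative and has an affine minorant with non-zero slope. So $\ell(t)+\ell(-t)\ge\kappa|t|-\kappa'$ for some $\kappa>0$ and $\kappa'$.

Let $\rho=\min_ip_i>0$, and take a minimizing sequence with finite risks, normalized by $f_n^K=0$. After symmetrization, the risk term of the pair $(i,K)$ is at least

$$\frac12\iint\big(\kappa\,|f_n^i(x)-f_n^i(x')|-\kappa'\big)\rho(x)\rho(x')\,dx\,dx'.$$

Thus each $f_n^i$ is $\rho$-integrable. Subtract its $\rho$-mean, which does not change the risk. By Jensen's inequality, the sequence is then bounded in $L^1(\rho)$.

Apply Komlós's theorem on $\mathbb R^d\times\{1,\dots,K\}$. The Cesàro means are minimizing by convexity, and their limit is a minimizer by Fatou's lemma.

**Step 2: Bayes optimal differences are affine.** Assume (8), and define

$$g_{ij}(s)=\operatorname{ess\,sup}\{h_{ij}(x):\theta_{ij}(x)<s\}.$$

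By (8) and Fubini's theorem, $g_{ij}(s)\le\operatorname{ess\,inf}\{h_{ij}(x):\theta_{ij}(x)>s\}$. So $g_{ij}$ is finite, non-decreasing and left-continuous.

For almost every $x$, we have $g_{ij}(r)\le h_{ij}(x)\le g_{ij}(r')$ for all rationals $r<\theta_{ij}(x)<r'$. Since $g_{ij}$ has only countably many jumps, $h_{ij}=g_{ij}\circ\theta_{ij}$ almost everywhere.

If $m_i,m_j,m_k$ are not collinear, the affine map $(\theta_{ij},\theta_{jk})$ is onto $\mathbb R^2$. Therefore

$$g_{ij}(s)+g_{jk}(t)=g_{ik}(s+t)$$

for almost all $(s,t)$, and by left-continuity for all $(s,t)$. After subtracting their values at $0$, the three functions coincide and are additive and monotone. So they are affine with a common slope.

Every pair of means lies in a non-collinear triple, so every $g_{ij}$ is affine, and $g_{ij}$ and $g_{ji}$ have the same slope. The pairs $\{i,j\}$ and $\{i,k\}$ also have the same slope. We have just shown this when the three means are not collinear. Otherwise, compare both pairs with $\{i,l\}$, where $m_l$ is off their line. Hence there is one $c$ such that

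$$h_{ij}=c\,\theta_{ij}+\text{const}\quad\text{almost everywhere, for all }i\ne j,$$

and (8) forces $c>0$.

**Step 3: first-order conditions.** Suppose that this $f$ also minimizes $R_\ell$. For a pair $i\ne j$, write $\sigma^2=(m_i-m_j)^\top\Sigma^{-1}(m_i-m_j)$. Then $\theta_{ij}$ has law $\mathcal N(\sigma^2/2,\sigma^2)$ under $P_i$ and $\mathcal N(-\sigma^2/2,\sigma^2)$ under $P_j$. So $\Delta_{ij}/c$ has law $\mathcal N(\sigma^2,2\sigma^2)$.

Since $R_\ell(f)\le\ell(0)$, the function $\ell(ct)$ is integrable against this Gaussian of variance $2\sigma^2$. By convexity and non-negativity, $L(t)=\ell(t-2)+\ell(t+2)$ bounds the absolute slopes of $\ell$ on $[t-1,t+1]$. A Gaussian of variance $\sigma^2$ decays faster than any shifted Gaussian of variance $2\sigma^2$, even after multiplication by $e^{\lambda|t|}$. Hence

$$\int L(\pm ct)\,e^{\lambda|t|}\,e^{-t^2/(2\sigma^2)}\,dt<\infty\qquad\text{for all }\lambda>0. \tag{9}$$

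Fix $i$ and replace $f^i$ by $f^i+\varepsilon\chi$, where $\chi$ is the indicator of a bounded Borel set. For $|\varepsilon|\le1$, the difference quotients of $\ell(\Delta_{ij})$ are bounded by $L(\Delta_{ij})(\chi(x)+\chi(x'))$. This bound is integrable by (9). Indeed, once either instance is fixed in a bounded set, $\Delta_{ij}/c$ is Gaussian with variance $\sigma^2$ and bounded mean.

Also, $\ell$ is almost surely differentiable at $\Delta_{ij}$. We may therefore differentiate at $\varepsilon=0$, and obtain

$$\sum_{j\ne i}\iint p_i(x)p_j(x')\,\ell'(\Delta_{ij})\,\big(\chi(x)-\chi(x')\big)\,dx\,dx'=0 .$$

Exchange $x$ and $x'$ in the part containing $\chi(x')$. Then use $p_j(x)p_i(x')=e^{-t}p_i(x)p_j(x')$, where $t=\theta_{ij}(x)-\theta_{ij}(x')$. Since $\chi$ is arbitrary and $p_i>0$,

$$\sum_{j\ne i}G_{ij}\big(\theta_{ij}(x)\big)=0 \tag{10}$$

for almost every $x$, where

$$G_{ij}(s)=\frac1{\sqrt{2\pi}\,\sigma}\int D(t)\,e^{-(t-s-\sigma^2/2)^2/(2\sigma^2)}\,dt,\qquad D(t)=\ell'(ct)-e^{-t}\ell'(-ct).$$

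By (9), each $G_{ij}$ is smooth, so (10) holds for every $x$. Moreover $D(-t)=-e^tD(t)$, and the substitution $t\mapsto-t$ gives

$$G_{ij}(-s)=-e^s\,G_{ij}(s). \tag{11}$$

**Step 4: isolating one pair.** By the Sylvester–Gallai theorem, choose $i,j$ such that the line through $m_i$ and $m_j$ contains no other mean. For each $k\notin\{i,j\}$, the gradients of $\theta_{ij}$ and $\theta_{ik}$ are linearly independent. So there is a direction $y_k$ with

$$\langle\nabla\theta_{ik},y_k\rangle=0,\qquad\langle\nabla\theta_{ij},y_k\rangle=1 .$$

Following the classical device for sums of ridge functions, differentiate (10) once along each $y_k$. All terms but one vanish, leaving $G_{ij}^{(K-2)}=0$. So $G_{ij}$ is a polynomial. By (11) it must be zero, since $e^s$ is not a rational function.

Consequently, the two-sided Laplace transform of $D(t)e^{-t^2/(2\sigma^2)}$ vanishes on $\mathbb R$. By (9) this transform is entire, so the Fourier transform vanishes as well. Hence $D=0$ almost everywhere, which is (2) almost everywhere. ∎
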